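# Inference in Difference-in-Differences: How Far Can Short Time Frames and Similar Groups Take Us?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ferman (2019) shows that spatial correlation distorts difference-in-differences (DID) inference less when treated and control groups are alike or, with persistent common shocks, when the time frame is short. We determine, up to constants and at every sample size, how much any procedure can improve on choosing these two frames well. We consider a balanced panel with ordered groups, one adoption date, and Gaussian idiosyncratic errors with a well-conditioned covariance. Common shocks follow a factor model whose variation across groups and over time obeys known bounds. If effects vary freely over time, the best frame cannot be improved upon. If the effect is constant and the number of factors is unrestricted, the largest possible gain is the cube root of a logarithm. If the effect is constant and there are at most $F$ factors, a rank test on a table of DID estimates is optimal up to constants depending on $F$, and the gain can be polynomial. With Lipschitz factors and loadings, and enough groups and periods, the error falls from $n^{-1/3}$ to $n^{-(2F+1)/(6F+2)}$, and no further.

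*Keywords:* spatial correlation; linear factor model; minimax lower bounds; honest confidence intervals

*JEL Codes:* C12; C14; C21; C23

## 1 Introduction

Standard errors clustered by unit protect DID against serial correlation (Bertrand et al., 2004), but not against shocks that are shared across clusters. Ferman (2019) shows that, in a linear factor model, the neglected term is a product: the change in the common factors times the difference in loadings between treated and control units. Making either component small reduces the distortion. He therefore suggests shortening the time frame, or comparing groups that are more alike. In his simulations with age groups, a 5% test rejects 36.5% of the time when the time frame and the age frame are both wide, and at most 7.2% of the time when either one is at its narrowest.

Both remedies discard data. We ask how much of this loss is unavoidable. We take a balanced panel in which ordered groups are treated above a threshold from a common date on. Idiosyncratic errors are Gaussian, with covariance eigenvalues between known bounds. The researcher knows how fast loadings can change across groups and how fast factors can change over time. For this model we find, up to constants, the smallest estimation error and the shortest valid confidence interval attainable by any procedure. There are three cases.

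First, if treatment effects may vary freely over time, the best frame is already optimal for the average effect up to a given horizon. One factor is enough for this lower bound.

Second, if the effect is constant and the number of factors is unrestricted, it is optimal to use long time frames for similar groups and short ones for dissimilar groups. The gain over the best single frame is at most of the order of the cube root of the logarithm of the panel's shorter side, and this order can be attained. Estimators with fixed linear weights can do no better even when there is only one factor.

Third, if the effect is constant and there are at most $F$ factors, nonlinear procedures can do much better. A single frame must make both its standard error and its common-shock term small. We show that a rank test based on several frames only needs the common-shock terms to be small on the *intersections* of the frames. A matching construction shows that nothing more can be gained, up to constants depending on $F$.

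To see the magnitudes, take Lipschitz factors and loadings, a sample size of order $n$, and at least of order $n^{1/3}$ groups and periods. With a constant effect, the best frame has error $n^{-1/3}$, the best linear estimator has error $(n\log n)^{-1/3}$, and the best estimator has error $n^{-(2F+1)/(6F+2)}$. When clusters are in fact independent, the shortest interval that allows for $F$ factors has length $n^{-(F+1)/(3F+2)}$. Allowing for even one factor therefore rules out the usual $n^{-1/2}$.

Section 2 presents the model, earlier work, and the bounds. Section 3 works out examples, and Section 4 gives recommendations. Proofs are in the Appendix.

## 2 The Inference Problem

### 2.1 A DID model with ordered groups

There are $2A$ ordered groups, such as ages or school grades, with $m$ units each. They are observed for $2T$ periods. We label groups and periods by half-integers,
$$g\in\{\pm\tfrac12,\dots,\pm(A-\tfrac12)\},\qquad t\in\{\pm\tfrac12,\dots,\pm(T-\tfrac12)\}.$$
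Unit $j$ belongs to group $g(j)$, and its treatment indicator is $d_{jt}=1\{g(j)>0,\ t>0\}$. Outcomes are
$$Y_{jt}=\theta_j+\gamma_t+\alpha d_{jt}+\lambda_t\mu_{g(j)}+\epsilon_{jt}.\tag{1}$$
Here $\lambda_t$ is a $1\times F$ vector of common factors, $\mu_g$ is an $F\times1$ vector of loadings, and $\theta_j$, $\gamma_t$, $\alpha$ are unrestricted constants. This adapts the factor model of Ferman (2019) to his examples with ages and grades.

**Assumption 2.1** (idiosyncratic errors). The vectors $(\epsilon_{jt})_t$ are iid $N(0,\Sigma)$ across $j$ and independent of the factors. The eigenvalues of $\Sigma$ lie in $[\sigma^2,\kappa^2\sigma^2]$, for known $\sigma>0$ and $\kappa\ge1$.

This allows for serial correlation, for example AR(1) errors with a coefficient bounded away from $\pm1$. We write $s=\sigma/\sqrt m$.

Call a positive function $u$ on the positive integers a *modulus* if $u(x)$ is nondecreasing and $u(x)/x$ is nonincreasing.

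**Assumption 2.2** (common shocks). Loadings are nonrandom and $\mathbb E[\lambda_t]=0$. For known moduli $u$ and $v$, and all $g\ne g'$ and $t\neq t'$,
$$\|\mu_g-\mu_{g'}\|\le u(|g-g'|),\qquad \mathbb E\|\lambda_t-\lambda_{t'}\|^2\le v(|t-t'|)^2.$$

Norms are Euclidean throughout, including for matrices. The first bound says that nearby groups are alike, and the second that factors are persistent. A stationary AR(1) factor with coefficient $\rho\in[0,1)$ corresponds to $v(x)\propto\sqrt{1-\rho^x}$. Factors may be arbitrarily weak, and need not be stationary or Gaussian. Since they have mean zero, parallel trends holds.

Let $\mathcal P_F$ be the set of distributions satisfying these assumptions with at most $F$ factors, and let $\mathcal P_\infty=\bigcup_F\mathcal P_F$. Clusters are independent in $\mathcal P_0$. Fix a significance level $\eta\in(0,0.1]$. For $0\le r\le F$, define
$$R_F=\inf_{\tilde\alpha}\ \sup_{\mathcal P_F}\mathbb E|\tilde\alpha-\alpha|,\qquad L_{r,F}=\inf_{CI}\ \sup_{\mathcal P_r}\mathbb E[\mathrm{length}(CI)].$$
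The first infimum is over all estimators. The second is over all intervals with coverage at least $1-\eta$ throughout $\mathcal P_F$. So $L_{r,F}$ is the length needed to allow for $F$ factors when at most $r$ are present.

We write $X\asymp X'$ if $X/X'$ lies between two positive constants that depend only on $\kappa$ and $\eta$. We write $\asymp_F$ if they may also depend on $F$. In Section 2 the constants never depend on $A$, $T$, $m$, $\sigma$, $u$, or $v$.

### 2.2 Existing approaches and their limits

A *frame* is a pair of integers $(a,b)$ with $1\le a\le A$ and $1\le b\le T$. It keeps $a$ groups on each side of the threshold and $b$ periods on each side of adoption. Its DID estimator is
$$\hat\alpha(a,b)=\frac1{mab}\sum_{|g(j)|<a,\ |t|<b}\operatorname{sgn}(g(j))\operatorname{sgn}(t)\,Y_{jt}=\alpha+(\nabla_b\lambda)(\nabla_a\mu)+e(a,b).$$
Here $\nabla_a\mu=a^{-1}\sum_{0<g<a}(\mu_g-\mu_{g-a})$, the term $\nabla_b\lambda$ is defined in the same way, and $e(a,b)$ collects the idiosyncratic errors. By Minkowski's inequality, and because the squared weights sum to $4/(mab)$,
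$$\mathbb E\big[((\nabla_b\lambda)(\nabla_a\mu))^2\big]\le u(a)^2v(b)^2,\qquad \frac{4s^2}{ab}\le \operatorname{var}(e(a,b))\le\frac{4\kappa^2s^2}{ab}.\tag{2}$$
A single factor attains the first bound up to a constant (Appendix A.1). Hence, for any $F\geq1$, the worst-case error of the best fixed frame has order
$$\delta_{\rm fr}=\min_{(a,b)}\ \max\Big\{\frac s{\sqrt{ab}},\ u(a)v(b)\Big\}.$$
This is our benchmark for the recommendations in Ferman (2019), who does not study optimality.

Narrow comparisons also underlie border designs (Dube et al., 2010) and difference-in-discontinuities (Grembi et al., 2016). Picchetti et al. (2024) derive optimal bandwidths for the latter with two periods. Rambachan and Roth (2023) restrict how violations of parallel trends evolve over time. Arkhangelsky et al. (2021) weight both units and periods. Athey et al. (2025) combine distance-based weights with a low-rank adjustment, and bound the bias by a product of imbalances. These papers do not bound what an arbitrary procedure can achieve by using both dimensions.

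The closest results for weak factors are those of Zhu (2019) and Armstrong et al. (2022). Zhu gives minimax and adaptivity bounds, including a cost of not knowing the number of factors. Armstrong et al. construct bias-aware intervals from an upper bound on that number. Their rates come from high-rank variation in the regressor, whereas $d_{jt}$ has rank one.

Finally, linear procedures are nearly optimal in Gaussian models with convex restrictions on the mean (Donoho, 1994; Armstrong and Kolesár, 2018). This can fail without convexity (Cai and Low, 2004b), and a bound on the number of factors is not a convex restriction. Our criterion $L_{r,F}$ follows the approach to adaptive intervals in Cai and Low (2004a).

### 2.3 Bounds for all procedures

#### 2.3.1 Unrestricted dynamic effects

We first replace $\alpha$ in (1) by an unrestricted sequence $\alpha_t$. The estimand is the average effect up to a given horizon $b$, namely $\bar\alpha_b=b^{-1}\sum_{0<t<b}\alpha_t$.

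**Proposition 2.1.** *Suppose Assumptions 2.1 and 2.2 hold, effects $\alpha_t$ are unrestricted, and $R_F$ and $L_{r,F}$ refer to $\bar\alpha_b$. For all $1\le F\le\infty$ and $0\le r\le F$,*
$$R_F\asymp L_{r,F}\asymp\delta(b):=\min_{1\le a\le A}\max\Big\{\frac s{\sqrt{ab}},\ u(a)v(b)\Big\}.$$
*The estimator $\hat\alpha(a,b)$ with the minimizing $a$ attains this order.*

In this case one can do no better than matching the time frame to the horizon and choosing the groups well. Knowing that there is only one factor does not help, and valid intervals cannot be of smaller order when clusters happen to be independent. From now on the effect is constant, unless we say otherwise.

#### 2.3.2 A constant effect and many factors

Let $Q(\delta)=\{(a,b):u(a)v(b)\le\delta\}$. The best frame uses the largest rectangle inside such a set. We can use the whole set instead. Define
$$\delta_{\rm hc}=\min\{\delta>0:\ \delta^2|Q(\delta)|\ge s^2\}.$$
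With $Q=Q(\delta_{\rm hc})$, let
$$\hat\alpha_{\rm hc}=\frac1{m|Q|}\sum_{j,t}1\big\{(\lceil|g(j)|\rceil,\lceil|t|\rceil)\in Q\big\}\operatorname{sgn}(g(j))\operatorname{sgn}(t)\,Y_{jt}.$$
This estimator compares each treated group with its mirror image, over a time frame that shrinks as the two groups grow apart. Sets of this shape are known in approximation theory as hyperbolic crosses (Dũng et al., 2018).

**Proposition 2.2.** *Suppose the effect is constant and Assumptions 2.1 and 2.2 hold.*

*(i) If $1+\log_2\min(A,T)\le F\le\infty$, then $R_F\asymp L_{r,F}\asymp\delta_{\rm hc}$ for all $0\le r\le F$. The estimator $\hat\alpha_{\rm hc}$ attains this order.*

*(ii) For every $F\ge1$, the smallest worst-case error over $\mathcal P_F$ among estimators affine in $Y$ is $\asymp\delta_{\rm hc}$.*

*(iii) For all moduli,* $\ \delta_{\rm hc}\le\delta_{\rm fr}\le2\,(1+\log\min(A,T))^{1/3}\,\delta_{\rm hc}$.

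Corollary 3.1 shows that the exponent $1/3$ is sharp. Part (ii) covers kernels, higher-order differences, and group-specific trends, as long as the weights do not depend on the outcomes.

#### 2.3.3 A constant effect and few factors

A *$k$-chain* is a list of frames $(a_0,b_0),\dots,(a_k,b_k)$ with
$$a_0\ge\dots\ge a_k,\qquad b_0\le\dots\le b_k.$$
It runs from many groups and few periods to few groups and many periods. Consecutive frames intersect in the frame $(a_i,b_{i-1})$. Define
$$\delta_k=\min_{k\text{-chains}}\ \max\Big\{\max_{0\le i\le k}\frac s{\sqrt{a_ib_i}},\ \ \max_{1\le i\le k}u(a_i)v(b_{i-1})\Big\}.\tag{3}$$
Dropping an end frame shows that $\delta_k$ is nondecreasing in $k$. Repeating one frame shows that $\delta_k\le\delta_{\rm fr}$.

Take a chain attaining $\delta_k$. For a candidate effect $x$, form the triangular table
$$U(x)_{il}=\big(\hat\alpha(a_i,b_l)-x\big)\,1\{i\le l\},\qquad i,l=0,\dots,k.$$
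Let $\mathrm{sv}_i$ denote the $i$-th largest singular value. We reject $x$ when the table is far from every matrix of rank $F$. For $k\ge F$, this gives the interval
$$CI_k=\text{convex hull of }\big\{x:\ \mathrm{sv}_{F+1}(U(x))\le 2\kappa(k+1)\delta_k/\sqrt\eta\big\}.\tag{4}$$
The next proposition is our main result.

**Proposition 2.3.** *Suppose the effect is constant and Assumptions 2.1 and 2.2 hold. For $1\le F<\infty$ and $0\le r\le F$,*
$$R_F\asymp_F\delta_{2F},\qquad L_{r,F}\asymp_F\delta_{F+r}.$$
*The lower bounds are $\delta_k/(28k)$, with $k=2F$ and $k=F+r$ respectively. The orders are attained by the minimizer of $\mathrm{sv}_{F+1}(U(x))$ with $k=2F$, and by $CI_{F+r}$. There is also a single interval, valid on $\mathcal P_F$, that attains the order $\delta_{F+r}$ on $\mathcal P_r$ for every $r\le F$.*

The reason for the upper bound is the following. Over the full square table, the common-shock terms form a matrix of rank at most $F$. Below the diagonal, the frames are too small to give precise estimates, but their common-shock terms are known to be small, so we can enter zeros there. An error in $x$ then adds a multiple of the triangular matrix of ones. That matrix has full rank, and a few factors cannot reproduce it. The use of triangular patterns to force rank is familiar from minimal rank completion (Woerdeman, 1989).

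The lower bound rests on a converse. If no $k$-chain has value at most $\delta$, we construct $k$ factors that reproduce an effect of order $\delta/k$ everywhere except on a set of cells too small to reveal the difference. Giving $r$ of these factors to one distribution and $F$ to another explains the index $F+r$.

We can also ask how much is gained from knowing the source of the spatial correlation exactly.

**Proposition 2.4.** *Suppose the effect is constant, Assumptions 2.1 and 2.2 hold, and $1\le F<\infty$.*

*(i) If the loadings are known, the minimax error at the least favorable loadings is $\asymp_F\delta_F$.*

*(ii) Let $v(x)=\sqrt{x/T}$. Let the factors be independent stationary Gaussian AR(1) processes with coefficient $1-1/T$ and variance $1/(2F)$. There are loadings satisfying Assumption 2.2 for which every estimator has error at least $\delta_F/(35F^{3/2})$ at some value of $\alpha$ and the fixed effects. This holds even if the loadings, the law of the factors, and $\Sigma$ are known.*

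In terms of these orders, not knowing the loadings costs exactly as much as doubling the number of factors.

**Remark 1.** The upper bounds use only second moments of the errors. Normality is needed for the lower bounds.

**Remark 2.** With $m\ge2$, the threshold in (4) can be based on clustered standard errors. Let $\widehat{se}_{il}^{\,2}$ be $2/(ma_i)$ times the pooled within-group sample variance of $\nabla_{b_l}Y_j$. Under normality, $e(a_i,b_l)/\widehat{se}_{il}$ has a $t$ distribution with $2A(m-1)$ degrees of freedom. Let $t^*$ be its $1-\eta/(2(k+1)(k+2))$ quantile. By the Bonferroni and Markov inequalities, the threshold
$$\Big((t^*)^2\sum_{i\le l}\widehat{se}_{il}^{\,2}+\frac2\eta\sum_{i>l}u(a_i)^2v(b_l)^2\Big)^{1/2}$$
bounds the error $\|E\|$ of Appendix A.4 with probability at least $1-\eta$. Coverage then holds for every positive definite $\Sigma$.

**Remark 3.** The test of no effect also has power against dynamic effects. Appendix A.4 shows that, on $\mathcal P_r$ with $k=F+r$, it rejects with high probability once every $|\bar\alpha_{b_l}|$ along the chain is a large multiple of $\delta_k$. By Proposition 2.1, however, it cannot deliver a shorter interval for a particular horizon than the best frame does, up to constants.

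## 3 Examples

### 3.1 Power moduli

Let $u(x)=(x/A)^p$ and $v(x)=(x/T)^q$. An exponent of $1$ describes Lipschitz variation. An exponent of $1/2$ describes a random walk or a highly persistent AR(1). Put $n=mAT$, $H=\max(p,q)$, and
$$H_k=\begin{cases}\dfrac{p^{k+1}-q^{k+1}}{p^k-q^k}&\text{if }p\ne q,\\[2ex] p\,(k+1)/k&\text{if }p=q.\end{cases}$$

**Corollary 3.1.** *Fix $p,q\in[1/2,1]$, $k\ge1$, $c>0$, and $\sigma=1$. Let $n\to\infty$ with $\min(A,T)\ge c\,n^{1/(2H+1)}$. Up to constants depending on $p$, $q$, and $c$,*
$$\delta_{\rm fr}\asymp n^{-\frac H{2H+1}},\qquad \delta_k\asymp n^{-\frac{H_k}{2H_k+1}},\qquad \delta_{\rm hc}\asymp\begin{cases}n^{-\frac H{2H+1}}&\text{if }p\ne q,\\ (n\log n)^{-\frac H{2H+1}}&\text{if }p=q.\end{cases}$$

Since $H_k>H$, any fixed bound on the number of factors gives a polynomial gain over all linear estimators. Table 1 lists some cases.

**Table 1: Optimal orders with a constant effect, under the conditions of Corollary 3.1**

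| | $p=q=1$ | $p=1,\ q=\frac12$ | $p=q=\frac12$ |
|---|---|---|---|
| Best frame | $n^{-1/3}$ | $n^{-1/3}$ | $n^{-1/4}$ |
| Best linear estimator, and $R_\infty$ | $(n\log n)^{-1/3}$ | $n^{-1/3}$ | $(n\log n)^{-1/4}$ |
| $R_2$ | $n^{-5/14}$ | $n^{-31/92}$ | $n^{-5/18}$ |
| $R_1$ and $L_{0,2}$ | $n^{-3/8}$ | $n^{-7/20}$ | $n^{-3/10}$ |
| $L_{0,1}$ | $n^{-2/5}$ | $n^{-3/8}$ | $n^{-1/3}$ |

### 3.2 One factor and two robustness checks

Take $p=q=1$ and $F=k=1$. A chain of optimal order consists of the two robustness checks suggested by Ferman (2019). The estimate $X_{\rm short}$ uses all groups and a fraction $n^{-1/5}$ of the periods. The estimate $X_{\rm near}$ uses all periods and a fraction $n^{-1/5}$ of the groups. Let $X_{\rm full}$ use all the data. The statistic for the null of no effect is
$$\mathrm{sv}_2\begin{pmatrix}X_{\rm short}&X_{\rm full}\\0&X_{\rm near}\end{pmatrix},$$
which is within a factor $\sqrt2$ of
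$$\frac{|X_{\rm short}X_{\rm near}|}{\sqrt{X_{\rm short}^2+X_{\rm near}^2+X_{\rm full}^2}}.$$
Its critical value has order $n^{-2/5}$.

Neither check is reliable alone. Suppose $\alpha=0$, $\mu_g=g/A$, and $\lambda_t=Zt/T$ for a random sign $Z$. The common-shock terms of $X_{\rm short}$ and $X_{\rm near}$ have order $n^{-1/5}$, far above their idiosyncratic standard errors of order $n^{-2/5}$. That of $X_{\rm full}$ equals $Z$. All three estimates then look significant and share a sign. The rank test nevertheless keeps its level, because the two checks are much smaller than the full-sample estimate. It rejects when the estimates are large and also of comparable magnitude.

## 4 Recommendations & Concluding Remarks

In the model we study, the scope for improving on short time frames and similar groups depends on what else the researcher is prepared to assume. For an average of unrestricted dynamic effects, a well-chosen frame is enough. For a constant effect, fixed reweighting brings at most a small gain. A larger gain requires both a bound on the number of factors and a nonlinear use of the data. In that case, we suggest reporting DID estimates on a grid of group frames and time frames, since the table contains information that no single entry does.

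These conclusions have limits. The procedures take the moduli, and where relevant $F$, as inputs. The constants are not sharp, so our results do not measure the gain in a panel with, say, ten groups and ten periods. We also do not determine the exact order when $F$ grows more slowly than $\log\min(A,T)$. Finally, except in Proposition 2.4(ii), the least favorable factors are nonstationary. Assuming stationarity makes placebo dates informative and may permit shorter intervals.

## A Appendix

### A.1 Preliminaries

Let $Z$ be a fair random sign independent of the errors, and let $S_{gt}=\operatorname{sgn}(g)\operatorname{sgn}(t)$. The *index* of a positive half-integer $x$ is $\lceil x\rceil$.

An *$r$-pattern* is a nonrandom array $\xi_{gt}=\ell_t\mu_g$, where $\ell_t$ and $\mu_g$ have at most $r$ coordinates and satisfy
$$\|\mu_g-\mu_{g'}\|\le u(|g-g'|),\qquad\|\ell_t-\ell_{t'}\|\le v(|t-t'|).$$
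The common shocks $Z\xi$ and $-Z\xi$ then satisfy Assumption 2.2.

Two normal laws with the same covariance and Mahalanobis distance $D$ have total variation distance $2\Phi(D/2)-1\le D/\sqrt{2\pi}$. This is below $0.3$ when $D^2\le1/2$. Shifting each $\epsilon_{jt}$ by $\Delta_{g(j)t}$ gives $D^2\le\|\Delta\|^2/s^2$.

The first lemma is a version of Le Cam's two-point argument (Tsybakov, 2009, Chapter 2).

**Lemma A.1.** *Suppose the estimands under $P$ and $P'$ differ by $\tau>0$, and the two laws of the data given $Z=1$ are within $0.3$ in total variation. Then every estimator has mean absolute error at least $\tau/7$ under $P$ or $P'$. Every interval with coverage at least $0.9$ under both has expected length at least $\tau/7$ under $P$.*

**Proof.** Given $Z=1$, the two mean absolute errors sum to at least $0.7\tau$. So one of the unconditional errors is at least $0.175\tau$.

Given $Z=1$, each coverage probability is at least $0.8$. Under $P$ and given $Z=1$, the interval therefore contains the estimand of $P'$ with probability at least $0.5$, and contains both estimands with probability at least $0.3$. Its expected length is at least $0.15\tau$. ∎

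**Lemma A.2.** *Let the effect be constant and $r\le F$. Suppose $\xi$ is an $r$-pattern, $\xi'$ is an $F$-pattern, and $\|\frac\tau4S-\xi-\xi'\|^2\le s^2/2$. Then $R_F\ge\tau/7$ and $L_{r,F}\ge\tau/7$.*

**Proof.** Let $P$ have effect $\alpha$ and common shock $Z\xi$. Let $P'$ have effect $\alpha+\tau$, common shock $-Z\xi'$, and fixed effects lowered by $\frac\tau4(1+\operatorname{sgn}g+\operatorname{sgn}t)$. We have
$$4d=1+\operatorname{sgn}g+\operatorname{sgn}t+S.$$
Given $Z=1$, the two means therefore differ by $\frac\tau4S-\xi-\xi'$. Apply Lemma A.1. ∎

**Ramps.** For an integer $a\ge1$, let $\chi_a$ be the odd function on $\mathbb R$ that equals $0$ on $[0,a/4]$, equals $1$ on $[a/2,\infty)$, and is linear in between. It is nondecreasing in its argument. On positive arguments it is nonincreasing in $a$. It equals $1$ at every positive half-integer with index at least $a$. For any modulus $u$ and distinct half-integers $x,y$,
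$$|\chi_a(x)-\chi_a(y)|\le4\min\{1,|x-y|/a\}\le4\,u(|x-y|)/u(a).\tag{A.1}$$

In particular, $\mu_g=u(a)\chi_a(g)/4$ and $\lambda_t=Zv(b)\chi_b(t)/4$ satisfy Assumption 2.2. Since $\nabla_a\chi_a\ge1$, they give $|(\nabla_b\lambda)(\nabla_a\mu)|\ge u(a)v(b)/16$. The two error terms of $\hat\alpha(a,b)$ are independent with mean zero, so the mean absolute error is at least that of either term. Together with (2), this proves the claim about $\delta_{\rm fr}$ in Section 2.2.

The next lemma uses a decomposition into dyadic levels, a standard device in approximation theory.

**Lemma A.3.** *Let $u$ be a modulus. Let $u_i$ be finitely many distinct terms of a positive geometric sequence with ratio $2$. Suppose that for each $i$ there is a smallest positive integer $a_i$ with $u(a_i)\ge u_i$. Then, for distinct half-integers $x,y$,*
$$\sum_iu_i\,|\chi_{a_i}(x)-\chi_{a_i}(y)|\le12\,u(|x-y|).$$

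**Proof.** Let $D=|x-y|$. If $a_i\le D$, then $u_i\le u(D)$. These levels sum to at most $2u(D)$, so they contribute at most $4u(D)$.

If $a_i>D$, the slope of $u_i\chi_{a_i}$ is at most $4u(a_i)/a_i\le4u(D)/D$. Apart from the kinks, it is nonzero at $z$ only if $2|z|<a_i<4|z|$. Suppose two such levels $u_i<u_l$ both have nonzero slope at $z$. Then $2\le a_i\le a_l\le2a_i-1$, and
$$u_l\le u(a_l)\le\frac{2a_i-1}{a_i-1}\,u(a_i-1)<3u_i.$$
So at most two of these slopes are nonzero at almost every point. Integrating between $x$ and $y$, these levels contribute at most $8u(D)$. ∎

### A.2 Proof of Proposition 2.1

**Upper bound.** By (2), the minimizing $\hat\alpha(a,b)$ has mean squared error at most $(1+4\kappa^2)\delta(b)^2$ for $\bar\alpha_b$. Chebyshev's inequality gives a valid interval with length of order $\delta(b)$.

**Lower bound.** Fix $0<\delta<\delta(b)$. Let $a$ be the smallest positive integer with $ab\ge s^2/\delta^2$. Define the tent
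$$\psi_t=\max\{0,\min(t,2b-t)\}/b.$$
It vanishes for $t<0$ and averages $1/2$ over $0<t<b$. It also satisfies
$$|\psi_t-\psi_{t'}|\le\min\{1,|t-t'|/b\}\le v(|t-t'|)/v(b).$$

If $a\le A$, then $s/\sqrt{ab}\le\delta<\delta(b)$, so $u(a)v(b)>\delta$. By (A.1), $\mu_g=u(a)\chi_a(g)/4$ and $\ell_t=\delta\psi_t/u(a)$ then define a 1-pattern $\xi_{gt}=\frac\delta4\psi_t\chi_a(g)$. If $a>A$, set $\xi=0$.

Take any $P\in\mathcal P_0$. Obtain $P'\in\mathcal P_1$ by adding $\frac\delta2\psi_t$ to $\alpha_t$, subtracting $\frac\delta4\psi_t$ from $\gamma_t$, and adding the common shock $-Z\xi$. The estimands differ by $\delta/4$.

Given $Z=1$, the means differ by $\frac\delta4\psi_t\operatorname{sgn}(g)-\xi_{gt}$. This array is bounded by $\delta/4$ in absolute value, and it is nonzero on at most $4(a-1)b<4s^2/\delta^2$ cells. Its squared norm is therefore below $s^2/4$. Lemma A.1 bounds $R_F$ and $L_{r,F}$ below by $\delta/28$. Let $\delta\uparrow\delta(b)$. ∎

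### A.3 Proof of Proposition 2.2

**Upper bounds in (i) and (ii).** The fixed effects cancel in $\hat\alpha_{\rm hc}$, and $\alpha$ enters with coefficient one. The common-shock term is the average over $(a,b)\in Q$ of
$$(\lambda_{b-1/2}-\lambda_{1/2-b})(\mu_{a-1/2}-\mu_{1/2-a}).$$
Each of these has root mean square at most $u(2a-1)v(2b-1)\le4\delta_{\rm hc}$. The idiosyncratic term has variance at most $4\kappa^2s^2/|Q|\le4\kappa^2\delta_{\rm hc}^2$. This bounds the mean squared error, and Chebyshev's inequality gives the interval.

**Lower bound in (i).** The definition of a pattern is symmetric in groups and periods, so we may assume $A\le T$ in constructing one. Fix $0<\delta<\delta_{\rm hc}$, so that $|Q(\delta)|<s^2/\delta^2$. Let
$$I=\lfloor\log_2(u(A)/u(1))\rfloor\le\log_2A.$$
For $i=0,\dots,I$, put $u_i=2^iu(1)$ and $v_i=\delta/(2u_i)$, and define two ramps:

- Let $\phi_i=\chi_{a_i}$, where $a_i$ is the smallest $a$ with $u(a)\ge u_i$. Set $\phi_{I+1}=0$.
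- Let $\psi_i=\chi_{b_i}$, where $b_i$ is the smallest $b\le T$ with $v(b)\ge v_i$. If there is no such $b$, let $\psi_i=0$.

Put $f_i=\phi_i-\phi_{i+1}$ and $G_{gt}=\sum_{i=0}^If_i(g)\psi_i(t)$.

Consider a cell with $g,t>0$ and indices $(a,b)$. The $f_i(g)$ are nonnegative and, since $a_0=1$, sum to one. Hence $0\le G_{gt}\le1$. If $f_i(g)>0$, then either $i=I$ or $a<a_{i+1}$, and in both cases $u(a)<2u_i$. If also $(a,b)\notin Q(\delta)$, then $v(b)>v_i$, so $\psi_i(t)=1$. Thus $G_{gt}=1$ outside $Q(\delta)$. Since $G$ is odd in each argument,
$$\|S-G\|^2\le4|Q(\delta)|<4s^2/\delta^2.$$

Define coordinates $\mu_g(i)=u_if_i(g)/18$ and $\ell_t(i)=v_i\psi_i(t)/12$. Lemma A.3 and $u_i=u_{i+1}/2$ give
$$\sum_i|\mu_g(i)-\mu_{g'}(i)|\le u(|g-g'|),\qquad\sum_i|\ell_t(i)-\ell_{t'}(i)|\le v(|t-t'|).\tag{A.2}$$
So $\xi'=\delta G/432$ is an $(I+1)$-pattern. Apply Lemma A.2 with $\xi=0$ and $\tau=\delta/108$, and let $\delta\uparrow\delta_{\rm hc}$. This gives the lower bound $\delta_{\rm hc}/756$.

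**Lower bound in (ii).** For $\zeta\in\{-1,1\}^{I+1}$, let
$$\xi^\zeta_{gt}=\Big(\sum_i\zeta_i\ell_t(i)\Big)\Big(\sum_i\zeta_i\mu_g(i)\Big).$$
By (A.2), each $\xi^\zeta$ is a 1-pattern. Their average over $\zeta$ is $\xi'$.

Consider the distributions $P\in\mathcal P_0$ and $P'$ just used. Holding $Z$ and the errors fixed, the error of an affine estimator under $P'$ is the average over $\zeta$ of its errors when $-Z\xi'$ is replaced by $-Z\xi^\zeta$. Its mean absolute error under $P'$ is therefore at most its worst case over $\mathcal P_1$. The same is true under $P$. By Lemma A.1, that worst case is at least $\delta_{\rm hc}/756$.

**Part (iii).** If $(a,b)\in Q(\delta)$, then $|Q(\delta)|\ge ab$. Taking $\delta=\delta_{\rm fr}$ and the best frame gives the first inequality.

For the second, let $\Lambda=1+\log\min(A,T)$, and let $(a,b)$ maximize the area $ab$ over $Q=Q(\delta_{\rm hc})$. The $i$-th row and the $i$-th column of $Q$ each have at most $ab/i$ elements, so $|Q|\le\Lambda ab$.

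Enlarge $(a,b)$ by raising one coordinate by one at a time. Stop when the area first reaches at least $\Lambda^{1/3}ab$, or when the frame is $(A,T)$. Each step at most doubles the area. The final frame $(a',b')$ therefore satisfies
$$u(a')v(b')\le\frac{a'b'}{ab}\,u(a)v(b)\le2\Lambda^{1/3}\delta_{\rm hc}.$$
In either stopping case $a'b'\ge\Lambda^{-2/3}|Q|$, so $s/\sqrt{a'b'}\le\Lambda^{1/3}\delta_{\rm hc}$. ∎

### A.4 Proof of Proposition 2.3

Let $k=F+r$. For estimation, take $r=F$.

**Upper bound.** Let $B_{il}=(\nabla_{b_l}\lambda)(\nabla_{a_i}\mu)$ and $J_{il}=1\{i\le l\}$, for $i,l=0,\dots,k$. The rank of $B$ is at most the number of factors. We have
$$U(x)=B+E+(\alpha-x)J,\qquad E_{il}=\begin{cases}e(a_i,b_l)&\text{if }i\le l,\\-B_{il}&\text{if }i>l.\end{cases}\tag{A.3}$$
If $i\le l$, then $a_ib_l\ge a_ib_i$. If $i>l$, then $b_l\le b_{i-1}$. By (2) and (3), every entry satisfies $\mathbb E[E_{il}^2]\le4\kappa^2\delta_k^2$. Hence
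$$\mathbb E\|E\|^2\le w^2,\qquad w:=2\kappa(k+1)\delta_k.$$

We use Weyl's inequality (Horn and Johnson, 1991, Theorem 3.3.16):
$$\mathrm{sv}_{i+l+1}(M+M')\le\mathrm{sv}_{i+1}(M)+\mathrm{sv}_{l+1}(M').$$
On $\mathcal P_F$ it gives $\mathrm{sv}_{F+1}(U(\alpha))\le\|E\|$. By Markov's inequality, $CI_k$ covers $\alpha$ with probability at least $1-\eta$.

The inverse of $J$ is the identity minus a shift matrix, so it has operator norm at most $2$. Thus $\mathrm{sv}_{k+1}(J)\ge1/2$. On $\mathcal P_r$ we have $\mathrm{sv}_{r+1}(U(\alpha))\le\|E\|$, and so for every $x$,
$$\tfrac12|x-\alpha|\le\mathrm{sv}_{F+r+1}\big(U(x)-U(\alpha)\big)\le\mathrm{sv}_{F+1}(U(x))+\|E\|.\tag{A.4}$$
The expected length of $CI_k$ on $\mathcal P_r$ is therefore at most $4w(1+\eta^{-1/2})$.

For estimation, $\mathrm{sv}_{F+1}(U(x))$ is continuous in $x$ and, by (A.4), diverges as $|x|\to\infty$. Let $\tilde\alpha$ be its smallest minimizer. The minimum is at most $\mathrm{sv}_{F+1}(U(\alpha))\le\|E\|$. So (A.4) gives $\mathbb E|\tilde\alpha-\alpha|\le4w$.

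To attain all the orders with one interval, intersect $CI_F,\dots,CI_{2F}$, each computed with $\eta/(F+1)$ in place of $\eta$.

For Remark 3, dynamic effects give $U(0)=B+E+J\operatorname{diag}(\bar\alpha_{b_0},\dots,\bar\alpha_{b_k})$. The argument for (A.4) then shows that $\mathrm{sv}_{F+1}(U(0))\ge\frac12\min_l|\bar\alpha_{b_l}|-\|E\|$.

**Lower bound.** Fix $0<\delta<\delta_k$ and let $K=s^2/\delta^2$.

*Step 1: a greedy chain stops early.* Start from $a_0=A$. As long as $a_iT\ge K$, define
$$b_i=\lceil K/a_i\rceil\le T,\qquad a_{i+1}=\max\{1\le a\le a_i:\ u(a)v(b_i)\le\delta\},$$
with $a_{i+1}=0$ if the set is empty. Stop at the first index $k'$ with $a_{k'}T<K$.

If the recursion had not stopped by index $k$, then $(a_i,b_i)_{i=0}^k$ would be a $k$-chain with value at most $\delta$ in (3). This contradicts $\delta<\delta_k$, so $k'\le k$.

If $a_{i+1}=a_i$ for some $i$, the recursion would never stop. So $a_0>\dots>a_{k'}$. For $i<k'$, put $\bar a_i=a_{i+1}+1\le a_i$. By construction,
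$$u(\bar a_i)v(b_i)>\delta,\qquad a_i(b_i-1)<K,\qquad a_{k'}T<K.\tag{A.5}$$

*Step 2: a staircase approximates $S$.* Let $\phi_{-1}=0$, $\phi_i=\chi_{\bar a_i}$ for $0\le i<k'$, and $\phi_{k'}=\operatorname{sgn}$. Put $f_i=\phi_i-\phi_{i-1}$ for $0\le i\le k'$. On positive groups, the $f_i$ are nonnegative and sum to one, and $f_i$ vanishes at indices above $a_i$. Define
$$G_{gt}=\sum_{i<k'}f_i(g)\chi_{b_i}(t).$$
For $g,t>0$,
$$1-G_{gt}=\sum_{i<k'}f_i(g)\big(1-\chi_{b_i}(t)\big)+f_{k'}(g)\in[0,1].$$
The $i$-th summand is nonzero on at most $a_i(b_i-1)$ cells, and the last term on at most $a_{k'}T$ cells. Using (A.5) and oddness,
$$\|S-G\|^2\le4(k+1)K.$$

*Step 3: the scaled staircase is a pattern.* For $i<k'$, let
$$\mu_g(i)=\frac{u(\bar a_i)}{4\sqrt k}\,f_i(g),\qquad\ell_t(i)=\frac{\delta}{4\sqrt k\,u(\bar a_i)}\,\chi_{b_i}(t).\tag{A.6}$$
Both $\phi_i$ and $\phi_{i-1}$ are nondecreasing. An increment of $f_i$ is therefore at most the larger of their two increments in absolute value. Since the $\bar a_i$ decrease, (A.1) gives
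$$|\mu_g(i)-\mu_{g'}(i)|\le u(|g-g'|)/\sqrt k.$$
By (A.1) and the first inequality in (A.5),
$$|\ell_t(i)-\ell_{t'}(i)|\le v(|t-t'|)/\sqrt k.$$
So every subset of these coordinates defines a pattern. All of them together give $\ell_t\mu_g=\delta G_{gt}/(16k)$.

*Step 4: splitting the factors.* Since $k'\le F+r$, we can write $\delta G/(16k)=\xi+\xi'$, with $\xi$ an $r$-pattern and $\xi'$ an $F$-pattern. For $\tau=\delta/(4k)$,
$$\Big\|\frac\tau4S-\xi-\xi'\Big\|^2\le\frac{\delta^2}{256k^2}\cdot4(k+1)K\le\frac{s^2}2.\tag{A.7}$$
Lemma A.2 gives the lower bound $\delta/(28k)$. Let $\delta\uparrow\delta_k$. ∎

### A.5 Proof of Proposition 2.4

**Part (i).** Take $k=F$. The $F+1$ vectors $\nabla_{a_i}\mu\in\mathbb R^F$ are known and linearly dependent. So there is a known unit vector $z$ with $z'B=0$. By (A.3),
$$z'U(x)=z'E+(\alpha-x)z'J,\qquad\|z'J\|\ge1/2.$$
The minimizer of $\|z'U(x)\|$ is thus within $2\|E\|$ of $\alpha$, which gives the upper bound.

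For the lower bound, use Appendix A.4 with $r=0$. Both distributions can be given the loadings (A.6), with $\lambda_t=0$ under $P$.

**Part (ii).** Let $\rho=1-1/T$. The factors satisfy Assumption 2.2 because
$$\mathbb E\|\lambda_t-\lambda_{t'}\|^2=1-\rho^{|t-t'|}\le|t-t'|/T.$$
Use (A.6) with $k=F$ and $\delta=0.99\,\delta_F$, adding zero coordinates if $k'<F$. By (A.5), $\ell(i)=c_i\chi_{b_i}$ with $c_i^2\le b_i/(16FT)$.

Under a stationary Gaussian AR(1) law with unit variance, a path $\psi$ has squared Mahalanobis norm
$$\psi_{1/2-T}^2+\frac1{1-\rho^2}\sum_t(\psi_{t+1}-\rho\psi_t)^2.$$
Take $\psi=\chi_b$ with $b\le T$. Its increments are nonnegative, at most $4/b$, and sum to at most $2$. Their squares therefore sum to at most $8/b$, and
$$\sum_t(\psi_{t+1}-\rho\psi_t)^2\le\frac{16}b+\frac4T\le\frac{20}b.$$
Since $1-\rho^2\ge1/T$, the squared norm of $\chi_b$ is at most $21T/b$. Under the law of the factors, the squared norm of $\ell$ is then at most
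$$\sum_i2Fc_i^2\cdot\frac{21T}{b_i}\le3F.$$

Let $\tau=\delta/(4F)$ and $\beta=1/(3\sqrt F)$. Raise $\alpha$ by $\beta\tau$ and adjust the fixed effects as in Lemma A.2. This adds $\beta\frac\tau4S$ to the outcomes. The same change is produced by shifting $\lambda$ by $\beta\ell$ and the errors by $\beta(\frac\tau4S-\ell\mu)$.

By (A.7), this joint shift has squared Mahalanobis norm at most $\beta^2(3F+\frac12)<\frac12$. The two laws of the data are thus within $0.3$ in total variation. They have the same loadings, factor law, and $\Sigma$. Under one of them, any estimator has mean absolute error at least $0.35\beta\tau\ge\delta_F/(35F^{3/2})$. ∎

### A.6 Proof of Corollary 3.1

Write $x=a/A$ and $y=b/T$. Then $s/\sqrt{ab}=(nxy)^{-1/2}$ and $u(a)v(b)=x^py^q$. If $x,y\in[n^{-1/(2H+1)},1]$, rounding $Ax$ and $Ty$ up to integers changes each by a factor of at most $1+1/c$. For upper bounds we may therefore use any real $x,y$ in this range.

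**Single frames.** A frame with value $\delta$ satisfies $\delta\ge(xy)^H\ge(n\delta^2)^{-H}$, which gives the lower bound. For the upper bound, suppose $p=H$ and take $x=n^{-1/(2H+1)}$ and $y=1$. The case $q=H$ is symmetric.

**Chains.** Let $h_k=\sum_{i=0}^kp^iq^{k-i}$. Then
$$H_k=\frac{h_k}{h_{k-1}}=q+\frac{p^k}{h_{k-1}}=p+\frac{q^k}{h_{k-1}}>H.$$
A chain with value $\delta$ satisfies $x_iy_i\ge(n\delta^2)^{-1}$ for $0\le i\le k$, and $x_i^py_{i-1}^q\le\delta$ for $1\le i\le k$. Raise the latter inequality to the power $p^{i-1}q^{k-i}$ and multiply over $i$. Using $x_0,y_k\le1$,
$$\delta^{h_{k-1}}\ge\prod_{i=0}^k(x_iy_i)^{p^iq^{k-i}}\ge(n\delta^2)^{-h_k}.$$
Hence $\delta\ge n^{-H_k/(2H_k+1)}$.

For the upper bound, let $\omega=n^{-1/(2H_k+1)}$ and
$$z_i=\frac{\sum_{l=0}^{i-1}(q/p)^l}{\sum_{l=0}^{k-1}(q/p)^l},\qquad x_i=\omega^{z_i},\qquad y_i=\omega^{1-z_i}.$$
This is a chain with coordinates in $[\omega,1]$, and $pz_i+q(1-z_{i-1})=q+p^k/h_{k-1}=H_k$. Both $x_i^py_{i-1}^q$ and $(nx_iy_i)^{-1/2}$ therefore equal $\omega^{H_k}$.

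**Hyperbolic crosses.** Let $V(\delta)$ be the area of $\{(x,y)\in(0,1]^2:x^py^q\le\delta\}$. Then $|Q(\delta)|\le AT\,V(\delta)$, so $n\delta_{\rm hc}^2V(\delta_{\rm hc})\ge1$.

If $p>q$, then $V(\delta)\le\delta^{1/p}/(1-q/p)$. This gives the lower bound, and $\delta_{\rm hc}\le\delta_{\rm fr}$ gives the upper bound. The case $q>p$ is symmetric.

If $p=q$, then $V(\omega^p)=\omega(1+\log(1/\omega))$ for $\omega\le1$. Since $n^{-1/2}\le\delta_{\rm hc}\le1$ for large $n$, the lower bound follows.

For the upper bound when $p=q$, take $\omega=C(n\log n)^{-1/(2p+1)}$. Both $A\omega^{2/3}$ and $T\omega^{2/3}$ diverge. For large $n$, each $a$ with $\omega^{2/3}\le a/A\le\omega^{1/3}$ therefore contributes at least $AT\omega/(2a)$ elements to $Q(\omega^p)$. Summing over these $a$ gives, for large $n$,
$$|Q(\omega^p)|\ge AT\omega\log(1/\omega)/7.$$
For a large enough constant $C$, this implies $\omega^{2p}|Q(\omega^p)|\ge s^2$. Hence $\delta_{\rm hc}\le\omega^p$. ∎
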